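# Optimal exploration for direct-control learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trials are needed to learn a good controller from immediate rewards, when the only prior knowledge is a class that contains a perfect one. Schuurmans and Greenwald (1999) left a gap of order $(d\ln d)\ln\frac1\epsilon$ for this problem, and did not determine its dependence on the number of actions. We show that, with $K$ actions and Natarajan dimension $d\ge2$, the worst-case expected sample size is

$$\Theta\Big(\frac1\epsilon\Big(Kd\ln K+\ln\frac1\delta\Big)\Big),$$

with universal constants. Thus the factor $\ln\frac1\epsilon$ in the usual uniform convergence bound can be removed. The factor $\ln K$ cannot, even with adaptive exploration and deterministic rewards.

We also find the optimal rate when rewards are stochastic and the best controller is imperfect. The procedure that attains it accesses the class only through polynomially many calls to a routine that minimizes observed failures.

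## Introduction

In immediate reward learning, now usually called the stochastic contextual bandit problem, an agent sees a random state, tries one action, and observes the reward of that action alone. Schuurmans and Greenwald (1999) gave a PAC formulation of this task, *batch direct-control (DC) learning*. The learner knows a class $C$ containing a controller that always earns reward 1. With probability $1-\delta$, it must find a controller with expected reward at least $1-\epsilon$. Their Propositions 1 and 2 bound the expected sample size by

$$O\Big(\tfrac1\epsilon\big(d^2\ln d\,\ln\tfrac1\epsilon+\ln\tfrac1\delta\big)\Big)\qquad\text{and}\qquad\Omega\Big(\tfrac1\epsilon\big(d+\ln\tfrac1\delta\big)\Big),$$

where $d$ is the dimension of $C$ and the number of actions $K$ is suppressed.

Standard methods narrow this gap. Uniform exploration followed by uniform convergence, as in (Daniely *et al.* 2015), gives $O\big(\frac K\epsilon(d\ln\frac K\epsilon+\ln\frac1\delta)\big)$. Placing $d$ independent bandit problems side by side gives $\Omega(Kd/\epsilon)$. Recent work has produced finer bounds, tight up to logarithms, when each state has a single successful action or rewards are sparse (Hanneke *et al.* 2026a; Erez *et al.* 2026). In DC-learning any number of actions may succeed, so a success does not reveal what the perfect controller would have done.

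We close the gap in all parameters at once. Suppose, more generally, that some controller in $C$ has expected reward at least $1-L$, where $L\le\frac12$, and that the goal is reward $1-L-\epsilon$. Our main result (Propositions 2 and 3) is that the worst-case expected sample size is

$$\Theta\Big(\frac{L+\epsilon}{\epsilon^2}\Big(Kd\ln K+\ln\frac1\delta\Big)\Big)\tag{1}$$

for all $K,d\ge2$, $\epsilon\le\frac1{40}$ and $\delta\le\frac1{48}$. The original problem is the case $L=0$.

The upper bound builds on a method recently developed for binary classification. Mathiasen, Qian and Zhivotovskiy (2026) analyze fits to random halves of a sample by leaving one example out. Hanneke and Shaeiri (2026) apply this analysis to a truncated vote of such fits. Both obtain high confidence through the martingale argument of Aden-Ali *et al.* (2023), and then choose a threshold on held-out data. We follow this outline, but its direct extension to $K$ actions loses an extra factor of $K$. Our contributions are a truncation bound and a rounding step that avoid this loss, and a lower bound showing that the remaining $\ln K$ is necessary.

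We first fix the model, then present the learning procedures and the lower bounds. We then compare them with earlier results and apply them to hybrid learning.

## Formulation

There is a state space $S$ and an action set $A=\{1,\dots,K\}$, with $K\ge2$. A *world* consists of a state distribution $\mathrm P_S$ and, for each pair $(s,a)$, a reward distribution on $[0,1]$ with mean $m(s,a)$. States and rewards are drawn afresh on each trial. The *error* of a controller $c:S\to A$ is

$$\mathrm{err}(c)=1-\int m(s,c(s))\,d\mathrm P_S .$$

A learner may randomize, choose actions adaptively, and decide when to stop. It returns a deterministic controller, which need not belong to $C$. (This freedom is needed for optimal rates even in binary supervised learning (Bousquet *et al.* 2020).) We make the usual measurability assumptions. All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

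**Problem: Batch DC-learning.** The learner is given $C$, a number $L\ge0$, and $\epsilon,\delta\in(0,1)$. Call a world *admissible* if some $c^*\in C$ has $\mathrm{err}(c^*)\le L$. In every admissible world, the learner must return a controller of error at most $L+\epsilon$ with probability at least $1-\delta$. Its *cost* is the supremum, over admissible worlds, of its expected number of trials.

A set of states is *shattered* by $C$ if one can designate two distinct actions at each of them so that every combination of designated actions is taken by some member of $C$. The *Natarajan dimension* is the largest size of a shattered set. Throughout, $C$ has dimension at most $d$, where $d\ge1$, and

$$D=d\ln K .$$

We use three standard facts.

**(F1)** A class of dimension at most $d$ has at most $\sum_{i\le d}\binom ti\binom K2^i$ restrictions to any $t$ states (Haussler & Long 1995). For $t\ge d$ this is at most $(eK^2t/d)^d$.

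**(F2)** Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, and let $\mu_i$ be the conditional mean of $X_i$ given the past. For fixed $\lambda\in(0,1]$ and $x>0$, each of the following holds with probability at least $1-e^{-x}$:

$$\sum X_i\le(1+\lambda)\sum\mu_i+\frac x\lambda,\qquad \sum\mu_i\le(1+\lambda)\Big(\sum X_i+\frac x\lambda\Big).$$

To see this, apply Markov's inequality to the supermartingales $\exp\big(\pm\lambda\sum X_i-(e^{\pm\lambda}-1)\sum\mu_i\big)$, and use $e^\lambda-1\le\lambda+\lambda^2$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

**(F3)** Let $\mathrm{kl}$ be the relative entropy between Bernoulli distributions. It is jointly convex and satisfies

$$p\ln\frac1{p'}-\ln2\le\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.$$

Run a learner in two worlds $P,P'$ with the same state distribution and 0-1 rewards of means $m,m'$. If an event $E$ is determined at an almost surely finite stopping time $\theta$, then

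$$\mathbb E_P\sum_{t\le\theta}\mathrm{kl}\big(m(s_t,a_t),m'(s_t,a_t)\big)\ge\mathrm{kl}\big(P(E),P'(E)\big).$$

This is the chain rule followed by data processing, as in (Kaufmann, Cappé, & Garivier 2016, Lemma 1).

## Direct-control learning

Suppose the learner takes a uniformly random action $a$ in state $s$ and receives reward $r$. It records an *example* $z=(s,a,y)$, where the failure bit $y$ equals 1 with probability $1-r$. Let $Q$ be the distribution of $z$, and write $Qf$ for the mean of a function $f$. For a controller $c$, put

$$f_c(z)=y\,\mathbf 1\{c(s)=a\},\qquad\text{so that}\qquad Qf_c=\mathrm{err}(c)/K .$$

For a multiset $U$ of examples, let $\Lambda(U)=\min_{c\in C}\sum_{z\in U}f_c(z)$. Let $\mathrm{Opt}(U)\in C$ be a minimizer, chosen by any fixed rule that depends only on the multiset. If a perfect controller exists, Opt just returns a controller that has not been seen to fail. We write $x_+=\max(x,0)$.

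**Procedure: DC-vote$(n,\delta)$.** Let $B=D+\ln(8/\delta)$.

1. Collect examples $z_1,\dots,z_{3n}$ with uniformly random actions. Let $U_t$ be the multiset of the first $t$.
2. Set $\Lambda=\Lambda(U_{2n})$, $\ \eta=\frac18\sqrt{B/(B+\Lambda)}$, and $\tau=\eta/K$.
3. Create $N=\lceil\tau^{-2}\ln(8n/\delta)\rceil$ *voters* independently. For each, draw $t$ uniformly from $\{n,\dots,2n-1\}$, keep each example of $U_t$ with probability $\frac12$, and apply Opt. Let $v(s,a)$ be the fraction of voters that take action $a$ in state $s$.
4. Let $\pi(s,\cdot)$ be the distribution proportional to $(v(s,\cdot)-3\tau)_+$. For $u\in[0,1)$, let $h_u(s)$ be the least $a$ with $\pi(s,1)+\dots+\pi(s,a)>u$.
5. Return a controller $\hat c=h_u$ that minimizes $\sum_{i>2n}f_{h_u}(z_i)$ over $u$.

The normalizer in step 4 is at least $1-3\eta\ge\frac58$. Each example in step 5 penalizes an interval of values of $u$, so only $2n+1$ values need to be examined. The procedure makes $O\big(K^2(1+\Lambda/B)\ln(8n/\delta)\big)$ calls to Opt, and it does not need to know $L$.

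**Proposition 1.** *In any world and for any fixed $c^*\in C$, with probability at least $1-\delta$ the output of DC-vote satisfies*

$$\mathrm{err}(\hat c)\le\mathrm{err}(c^*)+O\Big(\sqrt{\mathrm{err}(c^*)\frac{KB}{n}}+\frac{KB}n\Big).$$

The proof uses three lemmas. Truncation at level $\eta/K$ saves only $\eta/K$ for each example whose vote survives it. The first lemma shows that this small saving is enough. It bounds an offset process in the sense of Liang, Rakhlin and Sridharan (2015), using the packing and chaining arguments of Dudley (1978).

**Lemma 1.** *Fix examples $z_1,\dots,z_k$ and $\eta\in(0,1]$. Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, and put*

$$Z=\max_{c\in C}\sum_{i=1}^k(\sigma_i-\eta)f_c(z_i)-\frac{\eta k}{4K}.$$

*Then $\mathbb E\,e^{\eta Z/400}\le e^D$. In particular, $\mathbb EZ\le400D/\eta$.*

*Proof.* Assume $k\ge1$, and let $V=\{(f_c(z_i))_{i\le k}:c\in C\}\subseteq\{0,1\}^k$. We first show that if $W\subseteq V$ has pairwise Hamming distances greater than $\alpha k$, where $0<\alpha\le1$, then

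$$\ln|W|\le2d\ln(9K^2/\alpha).\tag{2}$$

Put $u=(\ln|W|)/d$. We may assume $u\ge1$. Sample $t=\lceil2du/\alpha\rceil\le3du/\alpha$ coordinates independently and uniformly. The probability that some two members of $W$ agree on all of them is at most $\binom{|W|}2e^{-\alpha t}<1$. So (F1) gives $|W|\le(eK^2t/d)^d$, and hence $u\le\ln(3eK^2/\alpha)+\ln u$. Since $\ln u\le u/2$, this proves (2).

For $j\ge0$ let $r_j=2^{-j}k/(16K)$, and let $V_j\subseteq V$ be a maximal set with pairwise distances greater than $r_j$. Then $V_j=V$ for large $j$, and (2) gives

$$\ln|V_j|\le2d\ln(144K^32^j)\le22(j+1)D.$$

Assign to each $w\in V_{j+1}$ a parent $w'\in V_j$ at distance at most $r_j$.

Fix $x\ge0$ and put $\beta=23D+x$. Since $D\ge\ln2$, we have $|V_j|e^{-(j+1)\beta}\le2^{-(j+1)}e^{-x}$. Write $|w|$ for the number of ones in $w$. For $w\in V_0$ we have $\mathbb E\,e^{2\eta(\langle\sigma,w\rangle-\eta|w|)}\le1$, so

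$$\Pr\big[\langle\sigma,w\rangle-\eta|w|>\beta/(2\eta)\big]\le e^{-\beta}.$$

For $w\in V_{j+1}$, Hoeffding's inequality gives

$$\Pr\Big[\langle\sigma,w-w'\rangle>\sqrt{2r_j(j+2)\beta}\Big]\le e^{-(j+2)\beta}.$$

With probability at least $1-e^{-x}$, none of these events occurs. Every $w\in V$ is within distance $2r_0$ of its ancestor in $V_0$, and $\sum_{j\ge0}2^{-j/2}\sqrt{2(j+2)}<11$. Summing along the chain of ancestors then gives

$$\langle\sigma,w\rangle-\eta|w|\le\frac\beta{2\eta}+2\eta r_0+11\sqrt{r_0\beta}\le4\eta r_0+\frac{16\beta}\eta .$$

As $4\eta r_0=\eta k/(4K)$, we have shown that $\Pr[\eta Z/16>23D+x]\le e^{-x}$. Integration gives $\mathbb E\,e^{\eta Z/32}\le2e^{11.5D}\le e^{12.5D}$. Both claims follow from Jensen's inequality. ∎

Let $p_U(s,a)$ be the probability that Opt takes action $a$ in state $s$ when each example of $U$ is kept independently with probability $\frac12$. Define the truncated loss

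$$g^\eta_U(s,a,y)=y\,\big(p_U(s,a)-\eta/K\big)_+ .$$

**Lemma 2.** *For every multiset $U=\{z_1,\dots,z_t\}$ and every $\eta\in(0,\frac12]$,*

$$\sum_{i=1}^tg^\eta_{U\setminus z_i}(z_i)\le(1+4\eta)\Lambda(U)+\frac{1600D}\eta .$$

*Proof.* Let $p_i=p_{U\setminus z_i}(s_i,a_i)$ and $R=\{i:y_i=1,\ p_i>\eta/K\}$. The left side equals $\sum_{i\in R}(p_i-\eta/K)$, and the set $R$ is not random.

Draw uniform signs $\sigma_i$, let $I=\{i:\sigma_i=-1\}$, and let $c$ be the output of Opt on the examples indexed by $I$. Put

$$F_{\rm out}=\sum_{i\in R\setminus I}f_c(z_i),\qquad F_{\rm in}=\sum_{i\in R\cap I}f_c(z_i).$$

By the definition of $p_i$, we have $\mathbb EF_{\rm out}=\frac12\sum_{i\in R}p_i$. On $I$, the controller $c$ fails no more often than $\mathrm{Opt}(U)$, so $\mathbb EF_{\rm in}\le\frac12\Lambda(U)$. Moreover,

$$(1-\eta)F_{\rm out}-(1+\eta)F_{\rm in}=\sum_{i\in R}(\sigma_i-\eta)f_c(z_i).$$

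Take expectations and apply Lemma 1 to the examples indexed by $R$. This gives

$$(1-\eta)\sum_{i\in R}p_i\le(1+\eta)\Lambda(U)+\frac{800D}\eta+\frac{\eta|R|}{2K}.$$

The last term is at most $(1-\eta)\eta|R|/K$. Move it to the left and divide by $1-\eta\ge\frac12$. ∎

The third lemma controls the selection in step 5.

**Lemma 3.** *Let $H$ be a class of dimension at most $d$, and let $\phi$ be a 0-1 function with $f_h\le\phi$ for all $h\in H$. Fix $\eta\in(0,1]$ and draw $z_1,\dots,z_n$ independently from $Q$. With probability at least $1-\delta/8$, every $h\in H$ satisfies*

$$(1-\eta)nQf_h\le(1+\eta)\sum_if_h(z_i)+\frac\eta{4K}\Big(nQ\phi+\sum_i\phi(z_i)\Big)+\frac{800B}\eta .$$

*Proof.* Let $Y$ be the supremum over $h$ of the left side minus the first two terms on the right. Replace $nQf_h$ and $nQ\phi$ by sums over an independent sample $z'_1,\dots,z'_n$. By Jensen's inequality, this does not decrease $\mathbb E\,e^{\eta Y/800}$.

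Now exchange $z_i$ and $z_i'$ whenever an independent sign $\sigma_i$ is negative. This preserves the distribution and produces

$$\sup_h\sum_i\big[(\sigma_i-\eta)f_h(z'_i)+(-\sigma_i-\eta)f_h(z_i)\big]-\frac\eta{4K}\sum_i\big(\phi(z'_i)+\phi(z_i)\big).$$

This is at most $Z'+Z$, where $Z'$ and $Z$ are the variables of Lemma 1 for the class $H$ and the examples with $\phi=1$ in the respective samples. Conditioning on both samples and using Cauchy–Schwarz gives $\mathbb E\,e^{\eta Y/800}\le e^D$. Hence $\Pr[Y>800B/\eta]\le e^{D-B}=\delta/8$. ∎

*Proof of Proposition 1.* Define the nonrandom quantities

$$\ell=nQf_{c^*},\qquad\Delta=\sqrt{B(B+\ell)},\qquad\eta_0=\tfrac18\sqrt{B/(3B+3\ell)}.$$

Then $\Delta\ge1$, $\eta_0\ell\le\Delta$ and $B/\eta_0=O(\Delta)$. It suffices to prove $nQf_{\hat c}\le\ell+O(\Delta)$ and multiply by $K/n$. We will exclude eight events, each of probability at most $\delta/8$. Every use of (F2) has $x=B$.

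*The benchmark.* Put $\Gamma=\sum_{t=n+1}^{2n}\Lambda(U_t)/t$. Since $\Lambda(U_t)$ is nondecreasing in $t$, we have $\Gamma\le\Lambda$. By (F2) with $\lambda=\frac12$,

$$\Lambda\le\sum_{i\le2n}f_{c^*}(z_i)\le3\ell+2B.$$

Consequently

$$\eta\ge\eta_0,\qquad\eta\Gamma\le\tfrac18\sqrt{B\Lambda}\le\Delta,\qquad B/\eta=O(\Delta).\tag{3}$$

In particular, multiplication by $1+O(\eta)$ preserves any bound of the form $\Gamma+O(\Delta)$.

Next, $\Gamma\le\sum_{i\le2n}w_if_{c^*}(z_i)$, where $w_i=\sum_{t=\max(i,n+1)}^{2n}1/t$. These weights lie in $[0,1]$ and sum to $n$. A second use of (F2), with $\lambda=\eta_0$, gives

$$\Gamma\le\ell+O(\Delta).\tag{4}$$

*The ideal vote.* Write $g_U=g_U^{\eta_0}$, and let $X_t=g_{U_{t-1}}(z_t)$ for $n<t\le2n$. Let $\mathcal G_t$ be generated by the multiset $U_t$ and the examples $z_{t+1},\dots,z_{2n}$. These $\sigma$-fields grow as $t$ decreases, and $X_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the example $z_t$ is uniform in $U_t$. So Lemma 2 gives

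$$\sum_{t=n+1}^{2n}\mathbb E[X_t\mid\mathcal G_t]\le(1+4\eta_0)\Gamma+1600D/\eta_0 .$$

The first inequality of (F2), applied in reverse time with $\lambda=\eta_0$, now gives $\sum X_t\le\Gamma+O(\Delta)$. In forward time the conditional mean of $X_t$ is $Qg_{U_{t-1}}$. The second inequality of (F2), again with $\lambda=\eta_0$, therefore gives $\sum_tQg_{U_{t-1}}\le\Gamma+O(\Delta)$. These are the third and fourth events.

Let $\bar p=\frac1n\sum_{t=n}^{2n-1}p_{U_t}$. By convexity of $x_+$ and the inequality $\tau\ge\eta_0/K$,

$$nQ\big[y(\bar p-\tau)_+\big]\le\Gamma+O(\Delta).\tag{5}$$

*The actual vote.* Given the sample, $v(s,a)$ is an average of $N$ independent indicators with mean $\bar p(s,a)$. Hence $\Pr[v(s,a)>\bar p(s,a)+\tau]\le e^{-2N\tau^2}\le\delta/(8n)$. By Fubini's theorem and Markov's inequality, outside a fifth event we have $nQ\{v>\bar p+\tau\}\le1$.

Put $\phi(z)=y\,\mathbf 1\{v(s,a)>3\tau\}$. Pointwise,

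$$(1-3\eta)(y\pi+\tau\phi)\le y(v-3\tau)_++\tau\phi\le y(v-2\tau)_+\le y(\bar p-\tau)_++\mathbf 1\{v>\bar p+\tau\}.$$

Also $\int_0^1Qf_{h_u}\,du=Q[y\pi]$. Choose a controller $h^*$ among the $h_u$ with $Qf_{h^*}\le Q[y\pi]$, without reference to the last $n$ examples. By (3) and (5),

$$n\big(Qf_{h^*}+\tau Q\phi\big)\le\Gamma+O(\Delta).\tag{6}$$

*Rounding.* The action $h_u(s)$ is nondecreasing in $u$. Shattering two states would require two controllers ordered oppositely at those states, so $H=\{h_u\}$ has dimension at most 1. Each $h_u$ takes only actions with $\pi(s,a)>0$, so $f_{h_u}\le\phi$.

Condition on the first $2n$ examples and the voters. Apply Lemma 3 to the last $n$ examples, and apply (F2) twice more to get

$$\sum_{i>2n}f_{h^*}(z_i)\le(1+\eta)nQf_{h^*}+B/\eta,\qquad\sum_{i>2n}\phi(z_i)\le\tfrac32nQ\phi+2B .$$

These are the last three events. Since $\hat c$ fails no more often than $h^*$ on these examples,

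$$(1-\eta)nQf_{\hat c}\le(1+\eta)^2\,n\big(Qf_{h^*}+\tau Q\phi\big)+O(B/\eta).$$

By (3), (6) and (4), $nQf_{\hat c}\le\Gamma+O(\Delta)\le\ell+O(\Delta)$. ∎

Proposition 1 multiplies $\ln\frac1\delta$ by $K$. When the target error is known, this factor can be avoided, because a proposed controller can be tested by following it. Testing successive proposals is a familiar device in sequential PAC learning (Schuurmans & Greiner 1995).

**Procedure: DC-check.** Let $\nu=(L+\epsilon)/\epsilon^2$, and let $b\ge128$ be a sufficiently large constant. In round $j=1,2,\dots$, run DC-vote$(\lceil b\nu KD\rceil,\frac14)$ on fresh data. Follow its output for $\lceil b\nu\ln(2^{j+1}/\delta)\rceil$ further trials. If the average of $1-r$ over these trials is at most $L+\frac34\epsilon$, stop and return that controller.

**Proposition 2.** *For all $K\ge2$ and $d\ge1$, DC-check solves the batch DC-learning problem with cost*

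$$O\Big(\frac{L+\epsilon}{\epsilon^2}\Big(Kd\ln K+\ln\frac1\delta\Big)\Big).$$

*Proof.* In each round $B=D+\ln32\le6D$. Also $L/\nu\le\epsilon^2$ and $1/\nu\le\epsilon$. So for large $b$, Proposition 1 shows that the proposal has error at most $L+\epsilon/2$ with probability at least $\frac34$.

Apply (F2) to the test, with $\lambda=\epsilon/(16(L+\epsilon))$ and $x=\ln(2^{j+1}/\delta)$. After division by the number of test trials, the term $x/\lambda$ is at most $\epsilon/8$. Hence a proposal of error at most $L+\epsilon/2$ is rejected with probability at most $e^{-x}\le\frac14$. A proposal of error above $L+\epsilon$ is accepted with probability at most $\delta2^{-j-1}$.

The total probability of a wrong answer is therefore below $\delta$. Each round stops with probability at least $\frac12$, so the cost is $\sum_j2^{1-j}\,O\big(\nu(KD+j+\ln\frac1\delta)\big)$, as claimed. ∎

## Lower bounds

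With a single state, adaptive exploration avoids the $\ln K$ that a union bound over actions would suggest (Mannor & Tsitsiklis 2004). The next proposition shows that this saving does not extend to general classes, even in dimension two.

**Proposition 3.** *For all $K,d\ge2$ there is a class of dimension at most $d$ with the following property. For $0\le L\le\frac12$, $\epsilon\le\frac1{40}$ and $\delta\le\frac1{48}$, every batch DC-learner has cost*

$$\Omega\Big(\frac{L+\epsilon}{\epsilon^2}\Big(Kd\ln K+\ln\frac1\delta\Big)\Big).$$

*For $L=0$ this holds even if only deterministic 0-1 reward models are allowed.*

We need a large class of small dimension whose members rarely agree.

**Lemma 4.** *For each prime $q$ and each $d\ge2$, there are a finite set $X$ and a class $C$ of maps $X\to\mathbb F_q$, of dimension at most $d$, such that:*

1. *distinct members agree on at most a fraction $1/q$ of $X$;*
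2. *$|C|\ge q^{2+d/14}/4$;*
3. *at every point of $X$, the class takes all $q$ values.*

*Proof.* Our classes consist of affine functions and are closed under adding constants. This gives properties 1 and 3.

If $d\ge3$ or $q=2$, take all $q^d$ affine functions on $\mathbb F_q^{d-1}$. Property 2 is immediate. If $x_1,\dots,x_k$ are shattered, subtracting pairs of shattering functions yields affine functions $e_1,\dots,e_k$ with $e_i(x_j)\ne0$ exactly when $i=j$. These are linearly independent, so $k\le d$.

Now let $d=2$ and $q$ be odd. Take $X=\mathbb F_q^2$ and

$$C=\{x\mapsto\langle\alpha,x\rangle+b:\ \alpha\in W,\ b\in\mathbb F_q\},$$

for a set of slopes $W\subseteq\mathbb F_q^2$ to be chosen. Call a set $\{\alpha+\sum_{i\in I}u_i:I\subseteq\{1,2,3\}\}$ a *cube* if $u_1,u_2,u_3$ are pairwise linearly independent.

Suppose $x_1,x_2,x_3$ are shattered, and form $e_1,e_2,e_3$ as above by subtracting one fixed shattering function $c$ from its three neighbors. The existence of the $e_i$ shows that the points are not collinear. An affine function is therefore determined by its values at these points, and the eight shattering functions are $c+\sum_{i\in I}e_i$. The slope of $e_i$ is nonzero and annihilates the direction of the side opposite $x_i$. So the three slopes are pairwise independent, and $W$ contains a cube. It thus suffices to find a cube-free $W$ of size at least $q^{8/7}/4$.

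Two vertices of a cube can coincide only through a relation $u_3=\pm u_1\pm u_2$. Such a relation identifies exactly one pair of opposite vertices, and for odd $q$ at most one such relation holds. So every cube has seven or eight points. There are at most $q^8$ cubes, and at most $4q^6$ of them have seven points.

Keep each point of $\mathbb F_q^2$ independently with probability $p=q^{-6/7}/2$, and then delete one point from each cube that was kept. The expected number of remaining points is at least

$$q^2p-q^8p^8-4q^6p^7=\frac{q^{8/7}}2-\frac{q^{8/7}}{256}-\frac1{32}\ge\frac{q^{8/7}}4 .\qquad∎$$

*Proof of Proposition 3.* Let $q$ be the largest prime not exceeding $K$, so that $q\ge K/2$. Identify $\mathbb F_q$ with $q$ of the actions. Use the class of Lemma 4 on $S=X\times\mathbb N$, with controllers ignoring the second coordinate. In all worlds below, that coordinate is uniform on $\{1,\dots,J\}$ and independent of the first. The value of $J$ matters only in the last step.

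We first allow stochastic 0-1 rewards, and assume only $\epsilon\le\frac1{20}$ and $\delta\le\frac1{16}$. Let the learner have cost $T<\infty$. Put $\gamma=5\epsilon$ and $\kappa=\mathrm{kl}(L,L+\gamma)$. By (F3),

$$\kappa\le100\epsilon^2/(L+\epsilon).$$

*The dimension term.* Let the first coordinate be uniform on $X$. For $c\in C$, let $P_c$ be the admissible world in which action $c(s)$ fails with probability $L$ and every other action fails with probability $L+\gamma$. For comparison, let $P_0$ be the world in which every action fails with probability $L+\gamma$.

Make the learner run for exactly $n=\lfloor16T\rfloor$ trials. If it stops early, pad the run with arbitrary actions. If it has not stopped by then, return an arbitrary controller. By Markov's inequality, it still succeeds in each $P_c$ with probability at least $\frac78$. Success in $P_c$ means that the output differs from $c$ on at most a fifth of the states.

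Let $G=|C|/q^2$, and suppose $G>8$. We regard the learner's random seed as part of the history. Let $R_t(c)$ be the likelihood ratio of $P_c$ to $P_0$ after $t$ trials. Under $P_0$ it is a nonnegative martingale of mean 1. Let $\theta_c$ be the first $t\le n$ with $R_t(c)>G$, or $n$ if there is none. For $0\le t<n$, define

$$\rho_t(c)=\frac{R_t(c)\mathbf 1\{\theta_c>t\}}{|C|},\qquad\mu_t=\sum_c\rho_t(c),\qquad\rho_t(s,a)=\sum_{c:\,c(s)=a}\rho_t(c).$$

Then $\rho_t(c)\le q^{-2}$ and $\mathbb E_0\mu_t\le1$. For a fixed history and a fresh state $s$, property 1 gives

$$\mathbb E_s\sum_{a\in\mathbb F_q}\Big(\rho_t(s,a)-\frac{\mu_t}q\Big)^2=\mathbb E_s\sum_{a\in\mathbb F_q}\rho_t(s,a)^2-\frac{\mu_t^2}q\le\sum_c\rho_t(c)^2\le\frac{\mu_t}{q^2}.$$

Hence $\mathbb E_s\max_a\rho_t(s,a)\le(\mu_t+\sqrt{\mu_t})/q$. So however the learner chooses its next action,

$$\frac1{|C|}\sum_cP_c\big[\theta_c>t,\ a_{t+1}=c(s_{t+1})\big]=\mathbb E_0\,\rho_t(s_{t+1},a_{t+1})\le\frac2q .\tag{7}$$

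Let $E_c$ be the event that $R_{\theta_c}(c)>G$, or that the output differs from $c$ on at most a fifth of the states. It is determined at time $\theta_c$, because $\theta_c=n$ when the first alternative fails. We have $P_c(E_c)\ge\frac78$.

Under $P_0$, the first alternative has probability at most $1/G$, by optional stopping and Markov's inequality. The second holds for at most one $c$, since distinct controllers differ on at least half the states. The average of $P_0(E_c)$ over $c$ is therefore at most $1/G+1/|C|\le2/G$.

A trial contributes $\kappa$ to the divergence of $P_c$ from $P_0$ if it uses the action $c(s)$, and contributes nothing otherwise. Apply (F3) at time $\theta_c$, average over $c$ using convexity, and use (7):

$$\frac{2n\kappa}q\ge\frac12\ln\frac G2-\ln2=\frac12\ln\frac G8 .$$

With property 2, this gives

$$T\kappa\ge\frac q{64}\Big(\frac d{14}\ln q-\ln32\Big).\tag{8}$$

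If $G\le8$, the right side is nonpositive, so (8) holds in that case too.

*The confidence term.* Fix the first coordinate of the state, and let every action fail with probability $L$. Take two actions in $\mathbb F_q$. Every controller uses at least one of them on at most half of the $J$ states. So for one of them, say $a$, the event $E$ that the output uses $a$ on at most half the states has probability at least $\frac12$.

Now raise the failure probability of every action other than $a$ to $L+\gamma$. This world is admissible by property 3. In it, $E$ implies error at least $L+\gamma/2>L+\epsilon$, so $E$ has probability at most $\delta$. By (F3),

$$T\kappa\ge\tfrac12\ln\tfrac1\delta-\ln2\ge\tfrac14\ln\tfrac1\delta .\tag{9}$$

If $d\ln q\ge28\ln32$, then (8) gives $T\kappa=\Omega(Kd\ln K)$. Otherwise $K$ and $d$ are bounded by universal constants, and (9) gives the same conclusion. Together with (9) and the bound on $\kappa$, this proves the result for stochastic rewards.

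*Deterministic rewards.* Let $L=0$. Suppose a learner has accuracy $\epsilon$, failure probability $\delta$ and cost $T$ on admissible deterministic 0-1 worlds. Cut it off after $t=\lceil T/\delta\rceil$ trials, which raises its failure probability to at most $2\delta$.

The argument above uses a finite list of admissible worlds, whose length does not depend on $J$. For any one of them, draw a deterministic reward table with independent entries, each distributed as the corresponding reward. Give reward 1 to all actions at states outside the support. Almost surely, this table has a perfect controller in $C$.

A run on the random table can be coupled to agree with a run in the stochastic world until a state repeats. A repeat has probability at most $t^2/J$. Given a run on the table, the entries at unvisited states are still independent and have their original distributions. So by Chebyshev's inequality, the errors of the output on the table and in the stochastic world differ by at most $\epsilon$, with probability tending to 1 as $J\to\infty$.

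For large $J$, the learner therefore has accuracy $2\epsilon\le\frac1{20}$, failure probability $3\delta\le\frac1{16}$, and cost at most $T+t^3/J$ in these stochastic worlds. Apply (8) and (9) with these parameters, and let $J\to\infty$. ∎

One may instead ask the learner to compete with the best controller in $C$, whose error it does not know. The test in DC-check is then unavailable, and the extra factor $K$ in Proposition 1 becomes necessary.

**Proposition 4.** *Let $K,d,\epsilon,\delta$ be as in Proposition 3, and let $4\epsilon\le L\le\frac12$. Require error at most $\inf_{c\in C}\mathrm{err}(c)+\epsilon$, with probability at least $1-\delta$, in every admissible world. The worst-case cost over classes of dimension at most $d$ is then*

$$\Theta\Big(\frac{KL}{\epsilon^2}\Big(d\ln K+\ln\frac1\delta\Big)\Big),$$

*and DC-vote attains it with a fixed sample size and nonadaptive exploration.*

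*Proof.* For the upper bound, apply Proposition 1 to a controller within $\epsilon/2$ of the infimum. The first term of the lower bound follows from Proposition 3.

For the second term, use the same class and put all the mass on one state. Let an action $a_0\in\mathbb F_q$ fail with probability $L$, and let all others fail with probability $L+2\epsilon$. The learner must return $a_0$ with probability at least $1-\delta$. If the failure probability of another action $a\in\mathbb F_q$ is lowered to $L-2\epsilon$, it may return $a_0$ with probability at most $\delta$.

Since $\mathrm{kl}(L+2\epsilon,L-2\epsilon)\le64\epsilon^2/L$, fact (F3) shows that in the first world $a$ is tried at least $\frac L{256\epsilon^2}\ln\frac1\delta$ times in expectation. Sum over the $q-1\ge K/4$ choices of $a$. This is the argument of Mannor and Tsitsiklis (2004). ∎

## Comparison

For the original problem ($L=0$), the bounds on $\epsilon$ times the cost are as follows.

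| | Upper bound | Lower bound |
|---|---|---|
| Schuurmans & Greenwald ($K$ suppressed) | $d^2\ln d\,\ln\frac1\epsilon+\ln\frac1\delta$ | $d+\ln\frac1\delta$ |
| Uniform convergence; independent bandits | $Kd\ln\frac K\epsilon+K\ln\frac1\delta$ | $Kd+\ln\frac1\delta$ |
| Propositions 2 and 3 | $Kd\ln K+\ln\frac1\delta$ | $Kd\ln K+\ln\frac1\delta$ |

*Restricted rewards.* When each state has exactly one successful action, Hanneke *et al.* (2026a) characterize the cost of each nontrivial class, up to logarithms, by a "bandit DS dimension". Zhang, Yang and Wang (2026) refine these bounds. Such learners treat a success as a labeled example, which is not valid here. Their lower bounds do carry over, but the affine class of Lemma 4 has bandit DS dimension $d(q-1)$, so this dimension misses the factor $\ln K$.

Hanneke *et al.* (2026b) allow several correct answers, but assume a class of possible answer sets, which amounts to a class of reward models. Erez *et al.* (2026) obtain $\tilde O\big((s/\epsilon^2+K/\epsilon)\ln(|C|/\delta)\big)$ when the rewards in each state sum to at most $s$, and extend this to Natarajan classes. These results can improve on (1) under their extra assumptions, but they do not give (1) for unrestricted rewards.

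*Finite classes.* Bounds in terms of $K\ln|C|$ are well known (Dudík *et al.* 2011). They include small-error bounds that also truncate small action probabilities (Allen-Zhu, Bubeck, & Li 2018). Reducing an infinite class to a finite cover brings back $\ln\frac1\epsilon$.

*Binary classification.* Hanneke (2016) removed $\ln\frac1\epsilon$ in the noiseless case, and Mathiasen, Qian and Zhivotovskiy (2026) found the optimal rate at every noise level. For bounded $K$, Proposition 1 is essentially an adaptation of the latter work and of (Hanneke & Shaeiri 2026). The difference lies in the dependence on $K$. Their argument would bound the fluctuation in Lemma 2 by $O(\sqrt{D|R|})$. After subtracting $\eta|R|/K$ this leaves $O(KD/\eta)$, and hence a cost proportional to $K^2d\ln K$. Lemma 1 leaves only $O(D/\eta)$. The term $\tau Q\phi$ in (6) lets us round to a deterministic controller at the same rate.

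*Earlier lower bounds.* The construction from independent bandits (Agarwal *et al.* 2012) gives order $Kd$. Chase, Ito and Mehalel (2025) prove a tight regret bound for finitely many experts, using an adaptive adversary. Long (2017) uses linear functions over a finite field to obtain a $K\ln K$ factor for deterministic mistake-bounded learners, and our affine class follows that idea. The second-moment calculation before (7) is the one in the leftover hash lemma (Impagliazzo, Levin, & Luby 1989). Proposition 3 applies to randomized learners, independent states, and fixed classes of any dimension $d\ge2$.

## Hybrid learning

Schuurmans and Greenwald also considered prior knowledge given as a class $M$ of reward models. For a single state and deterministic rewards, they showed that the optimal amount of exploration is determined by a smallest set of actions containing a successful action for every model. Our bounds give a worst-case counterpart for many states and stochastic rewards.

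Say that $C$ *covers* $M$ if, for each $m\in M$, some $c\in C$ takes an optimal action in every state. The *width* of $C$ is $\max_s|\{c(s):c\in C\}|$.

**Proposition 5.** *Let $k,d\ge2$, and suppose $M$ has a cover of width at most $k$ and dimension at most $d$. In worlds with $m\in M$ and optimal error at most $L$, error $L+\epsilon$ can be achieved with probability $1-\delta$ at cost*

$$O\Big(\frac{L+\epsilon}{\epsilon^2}\Big(kd\ln k+\ln\frac1\delta\Big)\Big),$$

*however large $A$ is. In the parameter range of Proposition 3, this is optimal in the worst case over such $M$.*

*Proof.* At each state, number the actions used by the cover from 1 to at most $k$, and assign any unused numbers arbitrarily. This gives a $k$-action problem of the same dimension, to which Proposition 2 applies.

For the lower bound, take $K=k$ and let $M$ consist of the admissible reward models used in the proof of Proposition 3, with all actions equally rewarded at states outside the support. The class in that proof covers $M$, and the argument allows the learner to know $M$. ∎

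## Conclusions

For every dimension $d\ge2$, the worst-case cost of batch direct-control learning is given by (1). Random exploration, a truncated vote and a final test suffice to attain it. No more elaborate exploration strategy can improve the worst case by more than a constant factor.

**Future work.** Three questions remain open here. First, our upper bound holds for $d=1$, but we have not shown that the factor $\ln K$ is necessary in that case. Second, (1) concerns expected sample size, as did the original problem. For a fixed budget and $L=0$, our bounds leave the coefficient of $\frac1\epsilon\ln\frac1\delta$ between 1 and $K$. Third, (1) describes the hardest class of each dimension, and we do not determine the cost of each individual class.
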